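\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[nocompress]{cite}

\newcommand{\quint}{{\tt QUINT}\xspace}
\newcommand{\bs}{{\tt EstCN}\xspace}
\newcommand{\binsketch}{BinSketch\xspace}
\newcommand{\hatn}{\hat{n}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\textbf{\texttt{QUINT}}: A short proof of the\\ common-neighbor guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The node embedding \quint of Bera, Pratap, Verma, Sen and Chakraborty hashes each neighborhood of a network into a bit vector. Its main theorem says that a logarithmic estimator recovers the number of common neighbors of two nodes from their vectors. The existing proof applies martingale concentration to three statistics and carries the errors through the logarithms. We give a short, self-contained proof that needs neither step. At the prescribed dimension, apart from one tiny case, Bernoulli's inequality puts the estimator within one of the plain inner product of the vectors, for every hash function. A single union bound on collisions then yields the whole theorem. The same argument shows that the error has a bound independent of the degree.
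\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

A node embedding replaces each node of a network by a short vector from which the local structure can be read off. \quint~\cite{quint} throws the nodes into $d$ bins at random and records, for each node, which bins hold one of its neighbors. Its main guarantee~\cite[Theorem~6]{quint} concerns an estimator, \bs, of the number of common neighbors of two nodes. If all degrees are at most $\psi$, the error is $O(\sqrt{\psi\ln(6/\rho)})$ with probability $1-\rho$, and the estimator also detects whether a common neighbor exists.

\bs was designed by inverting the expectations of three statistics of the embeddings. The existing analysis retraces this design, so it must show that each statistic is concentrated and that the inversion is stable. We compare the estimator directly with the number of bits set in both embeddings.\\

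\noindent{\large\textbf{Major contributions:}}

{\bf (i) A short proof.} We prove both parts of the theorem, with the original dimension and constants, using Bernoulli's inequality and one union bound. No expectation is computed and no concentration inequality is invoked.

{\bf (ii) A degree-free error.} The proof gives, for $d>\psi^2$, that the error reaches an integer $k$ with probability at most $1/k!$.

{\bf (iii) A smaller dimension.} A few more lines recover the accuracy bound at the smaller dimension used by \binsketch~\cite{binsketch}, on which \quint is built.\\

\noindent{\large\textbf{Organisation:}} Section~\ref{sec:problem} fixes notation, Section~\ref{sec:related} reviews earlier arguments, and Section~\ref{sec:embedding} defines the estimator. The entire proof is in Section~\ref{sec:lower}. Section~\ref{sec:higher} draws consequences, Section~\ref{sec:conclusion} concludes, and the appendix proves (iii).

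\section{Problem statement and background}\label{sec:problem}

Let $G=\langle V,E\rangle$ be an undirected, unweighted network with adjacency matrix $A$, and let the integer $\psi\ge1$ bound its degrees. Write $N(i)$ for the set of neighbors of $i$. The second-order proximity of $i$ and $j$ is
\[
n_{i,j}=|N(i)\cap N(j)|=A^2_{i,j}.
\]

\noindent{\bf Estimation problem:} Given only $d$-bit embeddings of $i$ and $j$, approximate $n_{i,j}$ and decide whether it is zero. We allow $i=j$, in which case $n_{i,j}$ is the degree of $i$.

\section{Related Work}\label{sec:related}

A \quint embedding is a Bloom filter with one hash function, and estimating an intersection from the inner product of two Bloom filters is an old idea~\cite{bm}. The formula used here was analysed by Pratap, Bera and Revanuru~\cite[Lemmas~5--8 and~12]{binsketch}. They compute the expected weights and inner product of two sketches, apply the Azuma--Hoeffding inequality to each, and bound the effect of the three deviations on the logarithms. The accuracy statement of~\cite{quint} is imported from that work, with an informal argument that a larger dimension can only help. Its statement about zeros is argued separately. Later work on categorical data~\cite{cabin} also relies on the analysis of~\cite{binsketch}, and we know of no shorter proof for this estimator.

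Related Bloom filter estimators have been studied by other means. Besta \textit{et al.}~\cite{probgraph} bound a mean squared error and apply Chebyshev's inequality. Clarkson, Ubaru and Yang~\cite{vsa} use a Bernstein-type form of McDiarmid's inequality.

The closest predecessor of our approach is due to Kulkarni and Pratap~\cite[Lemma~14]{bcs}, who control the inner product of parity sketches of length $O(\psi^2)$ by a union bound on collisions. Lemma~\ref{lem:clash} adapts this idea, using the textbook device of revealing balls one at a time. The birthday estimate that we apply to it is also standard~\cite{mu}. The new step is Lemma~\ref{lem:det}, which makes such a count sufficient for the logarithmic estimator. Its starting identity extends a calculation in~\cite{quint} of when the formula vanishes.

\section{\quint embedding}\label{sec:embedding}

Let $\pi:V\to\{1,\ldots,d\}$ place the nodes in bins independently and uniformly. The embedding $\sigma_i\in\{0,1\}^d$ is the indicator vector of $\pi(N(i))$. For a fixed pair $i,j$, put
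\[
a=|\sigma_i|,\quad b=|\sigma_j|,\quad s=\langle\sigma_i,\sigma_j\rangle,\quad D=1-\tfrac1d,
\]
where $|\cdot|$ counts ones. Both $a$ and $b$ lie between $s$ and $\psi$.

If $s=0$, \bs returns $\hatn_{i,j}=0$. Otherwise it sets $\hatn_i=\log_D(1-\frac ad)$ and $\hatn_j=\log_D(1-\frac bd)$, and returns
\[
\hatn_{i,j}=\hatn_i+\hatn_j-\log_D\Big(D^{\hatn_i}+D^{\hatn_j}+\frac sd-1\Big).
\]
These formulas have no meaning for $d=1$, so $d\ge2$ is an integer throughout.

\section{Analysing \quint}

\subsection{Estimating lower order proximities}\label{sec:lower}

\begin{theorem}[Theorem~6, \cite{quint}]\label{thm:main}
Let $0<\rho<1$ and $d\ge\psi^2\sqrt{\frac\psi2\ln\frac2\rho}$, and fix nodes $i,j$.

{\em (1)} With probability at least $1-\rho$,
\[
|\hatn_{i,j}-n_{i,j}|<14\sqrt{\tfrac\psi2\ln\tfrac6\rho}.
\]

{\em (2)} If $n_{i,j}>0$, then $\hatn_{i,j}>0$ holds together with {\em (1)} with probability at least $1-\rho$, and it holds for every $\pi$ when $\psi\ge3$. If $n_{i,j}=0$, then $\hatn_{i,j}=0$ with probability at least $1-\sqrt{2/(\psi\ln\frac2\rho)}$.
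\end{theorem}

We abbreviate $n=n_{i,j}$ and $\hatn=\hatn_{i,j}$. We show first that $\hatn$ is always close to $s$, and then that $s$ is usually close to $n$.

\begin{lemma}\label{lem:det}
If $d>\psi^2$, then $|\hatn-s|<1$ for every $\pi$.
\end{lemma}

\begin{proof}
The case $s=0$ holds by definition, so let $s\ge1$. Put $z=d-a-b+s$. Then $(\psi-1)^2<z<d$. The definition of \bs reads $D^{\hatn}=(d-a)(d-b)/(dz)$, which we rewrite in two ways:
\begin{equation}\label{eq:id}
D^{\hatn}=1-\frac sd+\frac{(a-s)(b-s)}{dz}=1-\frac{s-ab/d}{z}.
\end{equation}
It follows that
\[
D^{s+1}\le\frac{d-1}{d+s}<1-\frac sd\le D^{\hatn}<1-\frac{s-1}{d}\le D^{s-1}.
\]
The two outer steps are Bernoulli's inequality, applied to $D^{-1}=1+\frac1{d-1}$ and to $D=1-\frac1d$. The second step is equivalent to $s^2<d$. The third and fourth are the two forms of~\eqref{eq:id}, using $ab<d$ and $z<d$ in the fourth. Since $0<D<1$, we get $s-1<\hatn<s+1$.
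\end{proof}

\begin{lemma}\label{lem:clash}
For every $d$ and every integer $k\ge1$,
\[
\Pr\big[\,|s-n|\ge k\,\big]\le\binom\psi k\Big(\frac\psi d\Big)^k .
\]
\end{lemma}

\begin{proof}
Reveal $\pi$ one node at a time, in a fixed order that lists $N(i)$ first. Say that a node of $N(j)$ \emph{clashes} if it lands in a bin that already holds a node of $N(i)$. Let $X$ be the number of clashing nodes.

Each of the $s$ bins set in both embeddings holds a common neighbor or a clashing node, so $s\le n+X$. The common neighbors that do not clash lie in distinct such bins, so $s\ge n-X$.

Whatever was revealed earlier, a node clashes with probability at most $\psi/d$. Hence any $k$ given nodes all clash with probability at most $(\psi/d)^k$. A union bound over the $k$-subsets of $N(j)$ finishes the proof.
\end{proof}

The hypothesis of Theorem~\ref{thm:main} can be written as
\begin{equation}\label{eq:dim}
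\psi^2/d\le\sqrt{2/(\psi\ln\tfrac2\rho)}.
\end{equation}
As $3\ln2>2$, it gives $d>\psi^2$ whenever $\psi\ge3$. We assume $d>\psi^2$ for now, and treat the one other case at the end.

\begin{proof}[Proof of the first part]
Since $s-n$ is an integer, Lemma~\ref{lem:det} shows that $|\hatn-n|\ge k$ forces $|s-n|\ge k$, for each integer $k\ge1$. By Lemma~\ref{lem:clash} and $\psi/d<1/\psi$,
\begin{equation}\label{eq:tail}
\Pr\big[\,|\hatn-n|\ge k\,\big]\le\frac1{k!}\prod_{t=0}^{k-1}\Big(1-\frac t\psi\Big)\le\frac{e^{-k(k-1)/(2\psi)}}{k!}.
\end{equation}
(The product is zero if $k>\psi$.) Put $r=\sqrt{2\psi\ln(6/\rho)}>1$ and $k=\lceil r\rceil+1$. Then $k(k-1)\ge r^2$, so the probability is at most $\rho/6$. Finally $k<3r$, while the theorem allows an error of $7r$.
\end{proof}

\begin{proof}[Proof of the second part]
If $n>0$, then $s\ge1$, and Lemma~\ref{lem:det} gives $\hatn>s-1\ge0$. If $n=0$, then $\hatn\ne0$ requires $s\ge1$. By Lemma~\ref{lem:clash} with $k=1$, this has probability at most $\psi^2/d$, and~\eqref{eq:dim} applies.
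\end{proof}

\begin{proof}[Proof when $d\le\psi^2$]
Here~\eqref{eq:dim} and $d\ge2$ force $\psi=2$, $d=4$ and $\rho\ge2/e$, so the claim about $n=0$ is vacuous. For $s\ge1$ we still have $z\ge1$, and the chain in Lemma~\ref{lem:det} holds with weak inequalities. Thus $|\hatn-n|\le3$ always, which gives (1). If $n>0$, then by~\eqref{eq:id} we have $\hatn>0$ unless $a=b=2$ and $s=1$. That requires $N(i)\cup N(j)$ to consist of three nodes lying in distinct bins, which has probability at most $\frac34\cdot\frac24<\rho$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Estimating the loss and higher-order proximities}\label{sec:higher}

The proof above discarded the factor $1/k!$ in~\eqref{eq:tail}. Keeping it removes the dependence on the degree.

\begin{corollary}
If $d>\psi^2$, then $|\hatn-n|<\lceil\log_2(2/\rho)\rceil$ with probability at least $1-\rho$. Moreover $\E|\hatn-n|^2\le3e$.
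\end{corollary}

\begin{proof}
The first claim follows from $1/k!\le2^{1-k}$. For the second, any $x\ge0$ satisfies $x^2\le\sum_{0\le k\le x}(2k+1)$, so the expectation is at most $\sum_{k\ge0}(2k+1)/k!=3e$.
\end{proof}

So the mean squared loss over any fixed set of pairs is at most $3e$ in expectation.

In~\cite[Theorem~10]{quint}, $A^4_{i,j}$ is estimated by $Y_{i,j}=\sum_u\hatn_{i,u}\hatn_{u,j}$ with error $\tilde O(\psi^3)$, under a standing assumption that the zero entries of $A^2$ are estimated as zero. We make that assumption explicit. Let $F$ be the event that $\hatn_{x,u}\ne0=n_{x,u}$ for some $x\in\{i,j\}$ and $u\in V$.

\begin{corollary}
Let $d>\psi^2$ and $k=\lceil\log_2(4\psi^2/\rho)\rceil$. Outside $F$ and a further event of probability at most $\rho$,
\[
|Y_{i,j}-A^4_{i,j}|\le(2k+k^2)\psi^2 .
\]
Outside $F$, $A^4_{i,j}=0$ implies $Y_{i,j}=0$.
\end{corollary}

\begin{proof}
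A row of $A^2$ has sum at most $\psi^2$, and hence at most $\psi^2$ nonzero entries. By~\eqref{eq:tail}, all nonzero entries of rows $i$ and $j$ are estimated within $k$, except with probability $2\psi^2 2^{1-k}\le\rho$. Outside $F$ the other entries are exact. Write each estimate as its true value plus an error and expand $Y_{i,j}$. The two linear error sums are each at most $k\psi^2$ in absolute value, and the quadratic one is at most $k^2\psi^2$. If $A^4_{i,j}=0$, then every $u$ has $n_{i,u}=0$ or $n_{u,j}=0$, so outside $F$ every term of $Y_{i,j}$ vanishes.
\end{proof}

The assumption cannot be dropped. In a perfect matching,~\eqref{eq:id} gives $\hatn=s$, so $Y_{i,i}$ counts the nodes in the bin of the partner of $i$. This count is $1+\mathrm{Bin}(|V|-1,1/d)$, which grows with $|V|$, whereas $A^4_{i,i}=1$.

\section{Conclusion and open questions}\label{sec:conclusion}

Once $d>\psi^2$, the logarithms in \bs move the inner product by less than one, and the guarantee of \quint reduces to counting collisions. Lemma~\ref{lem:det} holds for every hash function, so only Lemma~\ref{lem:clash} depends on how $\pi$ is drawn. It would be useful to know which practical hash families give a comparable tail. We also ask how well $A^4$ can be estimated from these embeddings without an assumption on false positives.

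\appendices
\section{Effect of embedding dimension}

The method also works at the dimension of \binsketch, and so proves the accuracy bound of~\cite[Theorem~1]{binsketch}. The condition $d\ge4\psi$ below is automatic for $\psi\ge20$ and $\rho\le0.4$, which covers the range considered in the proof there.

\begin{theorem}
If $d\ge\psi\sqrt{\frac\psi2\ln\frac2\rho}$ and $d\ge4\psi$, then part {\em (1)} of Theorem~\ref{thm:main} holds.
\end{theorem}

\begin{proof}
Put $\lambda=\psi^2/d$. We first show that $|\hatn-s|\le2\lambda$, and may assume $s\ge1$. Let $h=-\ln D$. Then $\frac1d\le h\le\frac1{d-1}$ and $\frac d2\le z\le d-1$, so $\frac12\le hz\le1$ and~\eqref{eq:id} is valid. Applying $1-x\le-\ln x\le\frac1x-1$ at $x=D^{\hatn}$ gives
\[
s-2\lambda\le\frac{s-ab/d}{hz}\le\hatn\le\frac{ds}{d-s}\le s+2\lambda .
\]

By Lemma~\ref{lem:clash}, $\Pr[|s-n|\ge k]\le\lambda^k/k!\le e^{e\lambda-k}$. Taking $k=\lceil e\lambda+\ln\frac1\rho\rceil$ shows that $|s-n|<e\lambda+\ln\frac1\rho$ with probability at least $1-\rho$. Also $|s-n|\le\psi$ always. Put $R=\sqrt{\psi\ln(6/\rho)}$. Then $\min\{\psi,\ln\frac1\rho\}\le R$ and $\lambda\le\sqrt{2\psi/\ln2}<1.3R$. So with probability at least $1-\rho$,
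\[
|\hatn-n|\le(2+e)\lambda+R<8R<14R/\sqrt2.\qedhere
\]
\end{proof}

\end{document}
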